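# A Short Proof of the Stepwise Error Bounds for Policy Iteration in Tailored Native Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the single-step actor-critic error bound of Niu et al. for policy iteration in reproducing kernel Hilbert spaces (RKHSs, or native spaces), including the critic bounds on which it rests. As in their work, the kernel is twice continuously differentiable on a compact domain, the Galerkin scheme for the critic is assumed to converge, and the value function is assumed to lie in the range of the kernel integral operator. The critic error is written as a noise term plus an integral of the errors made on individual kernel sections. Taking norms in this identity treats collocation and least squares together, without the duality argument of kernel superconvergence or any error estimate from the theory of inverse problems. The proof also applies to integrable densities and to schemes that are only pointwise bounded.

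## I. Introduction

Optimal feedback for a nonlinear system is governed by the Hamilton-Jacobi-Bellman equation, which can rarely be solved in closed form. Policy iteration (PI) replaces it by a sequence of linear problems. A critic evaluates the current policy, and an actor derives a new policy from the result. Both steps are carried out in finite dimensions, so one needs to know how the choice of bases affects their accuracy.

Galerkin approximations of the critic are studied in [2], and native space versions in [3], [4]. Niu et al. [1] give the ranges of the critic and actor operators their own reproducing kernels; a related construction for value functions appears in [5]. Their main result [1, Th. 4] bounds the policy error after one full step by a noise term and two power function terms. It incorporates their critic bounds for collocation [1, Th. 2] and least squares [1, Th. 3].

The proof in [1], which is the only one we know, draws on two bodies of work. The first is the theory of projection methods for inverse problems [6], [7]; see also [8]. It supplies a quasi-optimality estimate for the equation restricted to the orthogonal complement of the nullspace. Three further results from [6] are invoked to bound the noise: one for collocation, one for least squares with a Bernstein inequality, and one for least squares without it.

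The second is kernel superconvergence. The best approximation error is estimated by Schaback's doubling argument [9], [10, Th. 11.23]. One squares the error, uses orthogonality, passes to $L^2$ by an adjoint identity, applies the Cauchy-Schwarz inequality, integrates a pointwise interpolation bound, and cancels a factor. General forms of this duality argument, including forms for integrable densities, are given in [11], [12].

The proof presented here rests on two observations.

1. The tailored range of the critic operator is complete, and a convergent scheme converges at each of its elements. The uniform boundedness principle therefore applies to the Galerkin operators on this space. The resulting constant controls the approximation term and all three noise bounds.
2. The regularity assumption says that the value function is an integral of kernel sections, and the power function is the distance from a section to the trial space. The triangle inequality for integrals can therefore replace the doubling argument.

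Together they reduce the critic analysis to taking norms in one identity, equation (10) below.

The ingredients are classical. The use of uniform boundedness for projection methods is standard [6], [7]. The fact that the error operator annihilates the trial space is the idea behind the lemmas of Lebesgue and Céa. The distance formula for the power function and its use in bounding quadrature errors can be found in [11], [13], and for orthogonal projections our integral estimate is a form of those quadrature bounds. The final passage from critic to actor uses the same splitting as [1]. The contribution is the shorter route through the critic step. No result of [1] is used in the proofs.

### A. Notation

We write $\mathcal R(T)$ and $\mathcal N(T)$ for the range and nullspace of an operator, $\mathcal L(X,Y)$ for the bounded linear operators from $X$ to $Y$, and $\hookrightarrow$ for a continuous embedding. The Lebesgue measure of $\Omega$ is $|\Omega|$.

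In a real RKHS with kernel $k$, the section at $x$ is $k_x\triangleq k(\cdot,x)$. If $V$ is a finite-dimensional subspace with orthogonal projection $\Pi_V$, its power function is

$$
\mathcal P_V(x)\triangleq\|k_x-\Pi_Vk_x\|. \tag{1}
$$

Appendix A checks that this agrees with the matrix formula used in [1].

## II. Problem Formulation

Consider the system $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, and the running cost $r(x,u)=x^{\rm T}Qx+u^{\rm T}Ru$, where $Q\succeq0$ and $R\succ0$. Fix the policy $\mu^{\ell-1}$ produced by the previous iteration, and define

$$
Ah\triangleq(f+g\mu^{\ell-1})^{\rm T}\nabla h,\qquad
B_ih\triangleq-\tfrac12\big(R^{-1}g^{\rm T}\nabla h\big)_i,\quad 1\le i\le m.
$$

With $b(x)\triangleq-r(x,\mu^{\ell-1}(x))$, one exact PI step is

$$
Av=b\quad\text{(critic)},\qquad \mu_i=B_iv\quad\text{(actor)}. \tag{2}
$$

Throughout, $\Omega\subset\mathbb R^n$ is compact and is the closure of its nonempty interior. The functions $f$, $g$ and $\mu^{\ell-1}$ are continuous on $\Omega$, as is implicit in [1]. The kernel $\mathfrak K\in C^2(\Omega\times\Omega)$ is strictly positive definite, $\mathcal H$ is its RKHS, and $\bar{\mathfrak K}\triangleq\max_x\mathfrak K(x,x)^{1/2}$.

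For such a domain and kernel, $\mathcal H\hookrightarrow C^1(\Omega)$ by [14, Th. 1]. This fact is needed only to pose the problem: it makes $A$ and $B_i$ bounded operators from $\mathcal H$ to $C(\Omega)$.

The regularity assumption is that $v(x)=(L_{\mathfrak K}p)(x)\triangleq\int_\Omega\mathfrak K(x,y)p(y)\,{\rm d}y$ for some density $p$. For $p\in L^1(\Omega)$, this is the same as the $\mathcal H$-valued identity

$$
v=\int_\Omega p(y)\,\mathfrak K_y\,{\rm d}y; \tag{3}
$$

see Appendix A.

## III. The Ranges of the Policy Iteration Operators

We recall the standard construction of the tailored spaces [15]. Let $T\in\mathcal L(\mathcal H,C(\Omega))$, and give $\mathcal R(T)$ the inner product that makes the bijection $T:\mathcal N(T)^\perp\to\mathcal R(T)$ an isometry. Then $\mathcal R(T)$ is a Hilbert space, and $T:\mathcal H\to\mathcal R(T)$ has norm at most one.

Let $\Phi(x)\in\mathcal H$ represent the functional $h\mapsto(Th)(x)$. Then $\Phi(x)\in\mathcal N(T)^\perp$, so for every $h\in\mathcal N(T)^\perp$,

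$$
(Th,T\Phi(x))_{\mathcal R(T)}=(h,\Phi(x))_{\mathcal H}=(Th)(x).
$$

Thus $\mathcal R(T)$ is the RKHS with kernel $(\Phi(x),\Phi(y))_{\mathcal H}$. Its diagonal is at most $\|T\|^2_{\mathcal L(\mathcal H,C(\Omega))}$, and hence $\mathcal R(T)\hookrightarrow C(\Omega)\hookrightarrow L^2(\Omega)$.

The choices $T=A$ and $T=B_i$ give the spaces $\mathcal W\triangleq\mathcal R(A)$ and $\mathcal U_i\triangleq\mathcal R(B_i)$ of [1], with kernels $\mathfrak w$ and $\mathfrak u_i$. In particular,

$$
\|Ah\|_{\mathcal W}\le\|h\|_{\mathcal H},\qquad
\|B_ih\|_{\mathcal U_i}\le\|h\|_{\mathcal H}. \tag{4}
$$

We fix $\bar{\mathfrak u}_i>0$ such that $\mathfrak u_i(x,x)\le\bar{\mathfrak u}_i^2$ on $\Omega$.

## IV. Galerkin Approximation of One Policy Iteration Step

### A. Approximation of the Critic

For each $N\ge N_0$, choose distinct centers $\xi_1,\dots,\xi_N\in\Omega$, which may depend on $N$, and let $H_N\triangleq\operatorname{span}\{\mathfrak K_{\xi_j}\}_{j=1}^N$. Each method specifies a data space $Y$ and a test space $Y_N\subset\mathcal W$:

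- **Method (C1), collocation:** $Y=\mathcal W$ and $Y_N=\operatorname{span}\{\mathfrak w_{\xi_j}\}_{j=1}^N$.
- **Method (C2), least squares:** $Y=L^2(\Omega)$ and $Y_N=AH_N$.

Let $P_N$ be the $Y$-orthogonal projection onto $Y_N$. The scheme is *well defined* if $P_NA|_{H_N}:H_N\to Y_N$ is invertible for all $N\ge N_0$. The Galerkin operator $G_N\triangleq(P_NA|_{H_N})^{-1}P_N$ then belongs to $\mathcal L(Y,\mathcal H)$, and its definition gives

$$
G_NP_N=G_N,\qquad G_NAh=h\quad\text{for all }h\in H_N. \tag{5}
$$

For perturbed data $b^\delta\in Y$, set $v_N^\delta\triangleq G_Nb^\delta$ and $\delta\triangleq\|b-b^\delta\|_Y$.

In [1], the scheme is assumed to be *convergent*: it is well defined, and for each $w\in\mathcal R(A)$ the sequence $G_Nw$ converges in $\mathcal H$ to the minimum-norm solution of $Ah=w$. We use only the consequence

$$
\sup_{N\ge N_0}\|G_Nw\|_{\mathcal H}<\infty\quad\text{for each }w\in\mathcal W. \tag{6}
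$$

The amplification of noise is measured by

$$
\beta_N\triangleq\max_{0\ne w\in Y_N}\frac{\|w\|_{\mathcal W}}{\|w\|_Y}. \tag{7}
$$

For Method (C1), $\beta_N=1$. For Method (C2), the Bernstein inequality on the test space assumed in [1, Th. 3] is exactly the statement $\beta_N\le C_I/R_I(N)$, where $C_I$ is a constant and $R_I$ is the rate function.

### B. Error Bounds for the Critic

**Theorem 1.** *Suppose that Method (C1) or (C2) is well defined and satisfies (6), as every convergent scheme does. Then $\gamma\triangleq\sup_{N\ge N_0}\|G_N\|_{\mathcal L(\mathcal W,\mathcal H)}$ is finite. If $Av=b$ and $v=L_{\mathfrak K}p$ with $p\in L^1(\Omega)$, then for all $N\ge N_0$ and $b^\delta\in Y$,*

$$
\|v-v_N^\delta\|_{\mathcal H}\le
\gamma\|P_N(b-b^\delta)\|_{\mathcal W}
+(1+\gamma)\int_\Omega|p(y)|\,\mathcal P_{H_N}(y)\,{\rm d}y. \tag{8}
$$

*In particular, if $p\in L^2(\Omega)$, then with $C_2\triangleq(1+\gamma)|\Omega|^{1/2}$,*

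$$
\bar{\mathfrak K}^{-1}\|v-v_N^\delta\|_{L^\infty(\Omega)}
\le\|v-v_N^\delta\|_{\mathcal H}
\le\gamma\beta_N\delta+C_2\|p\|_{L^2(\Omega)}\sup_\Omega\mathcal P_{H_N}. \tag{9}
$$

*Proof.* Each $G_N$ is bounded on the Hilbert space $\mathcal W\hookrightarrow Y$. Hence (6) and the uniform boundedness principle (Appendix B) give $\gamma<\infty$.

The operator $I-G_NA$ on $\mathcal H$ has norm at most $1+\gamma$ by (4), and it vanishes on $H_N$ by (5). Inserting (3) and (5) into $v-v_N^\delta=G_N(b-b^\delta)+(I-G_NA)v$ therefore gives

$$
v-v_N^\delta=G_NP_N(b-b^\delta)
+\int_\Omega p(y)\,(I-G_NA)\big(\mathfrak K_y-\Pi_{H_N}\mathfrak K_y\big)\,{\rm d}y. \tag{10}
$$

Taking norms and using (1) proves (8).

For (9), use $\|P_N(b-b^\delta)\|_{\mathcal W}\le\beta_N\|P_N(b-b^\delta)\|_Y\le\beta_N\delta$, together with $\|p\|_{L^1}\le|\Omega|^{1/2}\|p\|_{L^2}$ and $|h(x)|=|(h,\mathfrak K_x)_{\mathcal H}|\le\bar{\mathfrak K}\|h\|_{\mathcal H}$. ∎

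With $\beta_N=1$, the bound (9) is [1, Th. 2]. With $\beta_N\le C_I/R_I(N)$, it is [1, Th. 3].

### C. Approximation of the Actor

Choose any centers $\omega_1,\dots,\omega_M\in\Omega$, and define

$$
U_{i,M}\triangleq\operatorname{span}\{\mathfrak u_i(\cdot,\omega_k)\}_{k=1}^M,\qquad
\mu_{i,(M,N)}\triangleq\Pi_{U_{i,M}}B_iv_N^\delta.
$$

The next statement is the main theorem [1, Th. 4], with explicit constants.

**Theorem 2.** *Suppose that Method (C1) or (C2) is convergent or, more generally, is well defined and satisfies (6). Let $v$ and $\mu_i$ satisfy (2), with $v=L_{\mathfrak K}p$ for some $p\in L^2(\Omega)$. Then for all $N\ge N_0$, $M\ge1$, $1\le i\le m$ and $b^\delta\in Y$,*

$$
\begin{aligned}
\|\mu_i-\mu_{i,(M,N)}\|_{L^\infty(\Omega)}
&\le\|\mu_i\|_{\mathcal U_i}\sup_\Omega\mathcal P_{U_{i,M}}
+\bar{\mathfrak u}_i\|v-v_N^\delta\|_{\mathcal H}\\
&\le C(N)\,\delta+C_v\|p\|_{L^2(\Omega)}\sup_\Omega\mathcal P_{H_N}
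+\|\mu_i\|_{\mathcal U_i}\sup_\Omega\mathcal P_{U_{i,M}},
\end{aligned} \tag{11}
$$

*where $C(N)\triangleq\bar{\mathfrak u}_i\gamma\beta_N$ and $C_v\triangleq\bar{\mathfrak u}_iC_2$. The constants $\bar{\mathfrak u}_i$, $\gamma$ and $C_v$ do not depend on $N$, $M$, $p$ or $b^\delta$. In particular, $C(N)$ is constant for Method (C1), and $C(N)\le\bar{\mathfrak u}_i\gamma C_I/R_I(N)$ for Method (C2) under the Bernstein inequality.*

*Proof.* Fix $x\in\Omega$, and write $\mathfrak u_x=\mathfrak u_i(\cdot,x)$ and $\Pi=\Pi_{U_{i,M}}$. Since $\mu_i=B_iv$ and $\Pi$ is self-adjoint,

$$
\mu_i(x)-\mu_{i,(M,N)}(x)
=(\mu_i,\mathfrak u_x-\Pi\mathfrak u_x)_{\mathcal U_i}
+\big(B_i(v-v_N^\delta),\Pi\mathfrak u_x\big)_{\mathcal U_i}.
$$

The Cauchy-Schwarz inequality, (1), (4) and $\|\Pi\mathfrak u_x\|_{\mathcal U_i}\le\bar{\mathfrak u}_i$ give the first inequality. The second follows from (9). ∎

### D. Error Bounds without Bernstein Inequalities

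For Method (C2), reference [1] also states a noise coefficient of the form $C/(s_Nt_N)$, where

$$
s_N\triangleq\sigma_{\min}(\mathbb A_N\mathbb K_N^{-1}),\qquad
t_N\triangleq\sigma_{\min}(\mathbb A_N).
$$

Here $\mathbb K_N\triangleq[\mathfrak K(\xi_j,\xi_k)]$ and $\mathbb A_N\triangleq[(A\mathfrak K_{\xi_j},A\mathfrak K_{\xi_k})_{L^2}]$. Both matrices are positive definite for a well-defined scheme. We obtain this variant by estimating $\beta_N$.

The least singular value of a matrix is at most the modulus of any eigenvalue. With $\alpha\triangleq\|A\|_{\mathcal L(\mathcal H,L^2)}$, the Rayleigh quotient formula therefore gives

$$
s_N\le\lambda_{\min}(\mathbb A_N\mathbb K_N^{-1})
=\min_{0\ne h\in H_N}\frac{\|Ah\|_{L^2}^2}{\|h\|_{\mathcal H}^2}\le\alpha^2.
$$

By (4), it follows that $\|Ah\|_{\mathcal W}\le\|h\|_{\mathcal H}\le s_N^{-1/2}\|Ah\|_{L^2}$ for $h\in H_N$. Since also $t_N\le(\mathbb A_N)_{11}\le\alpha^2\bar{\mathfrak K}^2$,

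$$
\beta_N\le\frac1{\sqrt{s_N}}\le\frac{\alpha^3\bar{\mathfrak K}^2}{s_Nt_N}. \tag{12}
$$

The noise may instead be measured in coordinates, by the perturbation $d_k\triangleq(b-b^\delta,A\mathfrak K_{\xi_k})_{L^2}$ of the right-hand side of the linear system. Then $\|P_N(b-b^\delta)\|_{L^2}^2=d^{\rm T}\mathbb A_N^{-1}d\le\|d\|_2^2/t_N$, so

$$
\|P_N(b-b^\delta)\|_{\mathcal W}\le\frac{\|d\|_2}{\sqrt{s_Nt_N}}
\le\frac{\alpha^2\bar{\mathfrak K}}{s_Nt_N}\|d\|_2. \tag{13}
$$

Substituting (12) into (9), or (13) into (8), gives the critic bound with coefficient $C/(s_Nt_N)$ for either measure of noise, with $C$ independent of $N$. The first line of (11) carries it over to the actor.

### E. Comparison with the Original Statements

Three points of notation arise when Theorems 1 and 2 are set beside [1].

1. Our $\|p\|_{L^2}$ is written there as $\|L_{\mathfrak K}^{-1}v\|_{L^2}$. Any density representing $v$ may be used, including the one of least norm. We read the single occurrence of $L_{\mathfrak K}^{-1}b$ in [1, Th. 2] as $L_{\mathfrak K}^{-1}v$, in agreement with the next line of that statement.
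2. The inequality $\|\cdot\|_{L^\infty}\le\|\cdot\|_{\mathcal H}$ in [1, Ths. 2, 3] presupposes the normalization $\bar{\mathfrak K}\le1$, under which (9) contains it. A factor is needed in general, because multiplying $\mathfrak K$ by $c$ leaves $v-v_N^\delta$ unchanged and divides its native norm by $\sqrt c$.
3. In [1, Th. 4], the symbol $C_v$ appears in both lines of (11), although it absorbs the critic constant $C_2$ between them. Both upper bounds on the policy error hold with the common value $\bar{\mathfrak u}_i\max\{1,C_2\}$. The constant $C_u$ of [1] equals $1$ here.

The hypotheses of [1] that $H_N\subset\mathcal N(A)^\perp$ and that the actor scheme converges were not used. The proof of [1, Th. 2] also passes through the finer quantity $\|\mathcal P_{H_N}\|_{L^2}\|p\|_{L^2}$. That bound is retained as well, since this quantity dominates the integral in (8).

## V. Conclusion

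Under the convergence and regularity assumptions of [1], the stepwise error bounds for PI follow from uniform boundedness on the tailored space $\mathcal W$, the identity (10), and the Cauchy-Schwarz inequality. The same argument serves both critic methods, whose sensitivity to noise is described by the norm ratio $\beta_N$.

As in [1], the bounds concern a single step, and their constants depend on the current policy. We have not verified (6) for particular kernels or centers, and we make no claim about the accumulation of errors over many iterations.

## VI. Appendices

### A. Elementary Facts on Native Spaces

Let $\mathfrak K_{\Xi_N}(x)\triangleq[\mathfrak K(\xi_1,x),\dots,\mathfrak K(\xi_N,x)]^{\rm T}$. By the normal equations, $\Pi_{H_N}\mathfrak K_x$ has coefficient vector $\mathbb K_N^{-1}\mathfrak K_{\Xi_N}(x)$. The Pythagorean theorem then turns (1) into

$$
\mathcal P_{H_N}(x)^2=\mathfrak K(x,x)-\mathfrak K_{\Xi_N}^{\rm T}(x)\,\mathbb K_N^{-1}\,\mathfrak K_{\Xi_N}(x).
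$$

The same computation applies to $U_{i,M}$ when its Gram matrix is invertible. Definition (1) and Theorem 2 do not require this invertibility.

The map $y\mapsto\mathfrak K_y$ is continuous from $\Omega$ to $\mathcal H$, because

$$
\|\mathfrak K_x-\mathfrak K_y\|_{\mathcal H}^2=\mathfrak K(x,x)-2\mathfrak K(x,y)+\mathfrak K(y,y).
$$

It is also bounded by $\bar{\mathfrak K}$, so the Bochner integral in (3) exists for every $p\in L^1(\Omega)$. Bounded linear maps commute with this integral. Applying evaluation at $x$ shows that its value there is $(L_{\mathfrak K}p)(x)$.

### B. The Uniform Boundedness Principle

*If $T_N$ are bounded linear operators from a Banach space to a normed space, and $\sup_N\|T_Nz\|<\infty$ for every $z$, then $\sup_N\|T_N\|<\infty$.*

For completeness, we include Sokal's proof [16]. If the conclusion fails, pass to a subsequence with $\|T_k\|\ge4^k$, and choose unit vectors $x_k$ with $\|T_kx_k\|\ge\frac23\|T_k\|$. Set $z_0=0$ and $z_k=z_{k-1}\pm3^{-k}x_k$. By the triangle inequality, the sign can be chosen so that $\|T_kz_k\|\ge3^{-k}\|T_kx_k\|$. The sequence $z_k$ converges to some $z$ with $\|z-z_k\|\le\frac12\,3^{-k}$. Hence $\|T_kz\|\ge\frac16(4/3)^k$, a contradiction. ∎
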